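# On the maximum risk of general maximum likelihood empirical Bayes estimation of heteroscedastic normal means

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general maximum likelihood empirical Bayes (GMLEB) estimator of heteroscedastic normal means has small regret when the means are i.i.d. We determine how large its risk can be when they are arbitrary constants. For every sample size and every set of variances, its maximum risk is $(\sqrt{2K}+O(1))^2$ times the minimax risk, where $K$ is the relative entropy of the normalized variances and the $O(1)$ term is universally bounded. If the standard deviations may differ by a factor $\kappa$, the worst ratio is asymptotic to $4\log\kappa$, and to $2\log\log\kappa$ under the precision-weighted loss. When the log-likelihood is weighted by $\sigma_i^b$, $b\ge0$, the ratio under the ordinary loss is uniformly bounded if and only if $2<b\le4$. For $b=4$ it never exceeds four, and the estimator remains asymptotically optimal for every prior when the variances are bounded above. The proofs rest on a sub-Gaussian inequality for the residuals that holds for every data set.

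**MSC 2020 subject classifications:** 62C12, 62C20, 62G05.

**Keywords and phrases:** Empirical Bayes, compound decision, heteroscedasticity, generalized MLE, maximum risk, entropy.

## 1. Introduction

Suppose that we observe independent variables

$$X_i\sim N(\theta_i,\sigma_i^2),\qquad i=1,\dots,n, \tag{1.1}$$

with known $\sigma_i>0$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. The marginal density and the Bayes rule for a prior $G$ are

$$f_{G,\sigma}(x)=\int\varphi_\sigma(x-u)\,dG(u),\qquad t_G^*(x,\sigma)=\frac{\int u\,\varphi_\sigma(x-u)\,dG(u)}{f_{G,\sigma}(x)}.$$

Given positive weights $v_i$ with sum one, define

$$\widehat G\in\arg\max_G\sum_{i=1}^nv_i\log f_{G,\sigma_i}(X_i),\qquad \hat\theta_i=t^*_{\widehat G}(X_i,\sigma_i), \tag{1.2}$$

where the maximum is over all distributions on $\mathbb R$. For $v_i=1/n$, $\widehat G$ is the generalized MLE [10] and $\hat\theta$ is the GMLEB of Jiang [8]. A maximizer exists [13], and our results hold for every measurable choice of an exact maximizer.

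With equal variances, the GMLEB has small regret for deterministic means under a moment condition [9]; see [3] for recent sharp regret bounds in the homoscedastic model. Jiang [8] pointed out that the fundamental theorem of compound decisions breaks down with unequal variances, and proved an oracle inequality for i.i.d. means instead. Soloff, Guntuboyina and Sen [15] extended it to several dimensions. Ignatiadis and Kankanala [7, Remark 2] explain that this literature avoids fixed means because no suitable oracle is available.

One benchmark needs no oracle. The minimax risk under the average squared loss is $\bar\sigma^2=n^{-1}\sum_i\sigma_i^2$, and it is attained by the raw observations. We ask by what factor the GMLEB can exceed it.

It is known that treating the means as i.i.d. can do harm. Chen [2] documents the dependence of means on variances in applications, proposes a location-scale correction, and bounds the worst-case Bayes risk of a population version of the corrected method. Ghosh, Ignatiadis, Koehler and Lee [6] replace the likelihood by Stein's unbiased risk estimate, and Weinstein, Ma, Brown and Zhang [17] shrink within groups of similar variance. The risk at an individual atypical mean is studied in [5, 11]. These works do not determine the maximum risk of (1.2). The best general bound we know follows from Theorem 5 and Lemma 2 of [8], which give $|\hat\theta_i-X_i|\le\sigma_i\sqrt{2\log(en)}$ and hence a factor of order $\log n$, whatever the variances.

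We find the factor for every set of variances, with its leading constant. It is governed by an entropy and has no separate dependence on $n$. We also determine which power weights in (1.2) keep it bounded.

Section 2 states the results. Section 3 contains the residual inequality on which they are based, and Section 4 derives two consequences of it. The main theorems are proved in Section 5. Throughout, $M_0$, $C$ and $c$ are positive universal constants whose values may change from line to line, and subscripts on $C$ indicate dependence on a parameter.

## 2. Main results

For positive loss weights $p_i$ with sum one, let

$$\mathscr R=\sup_{\theta\in\mathbb R^n}\mathbb E_\theta\sum_{i=1}^np_i\frac{(\hat\theta_i-\theta_i)^2}{\sigma_i^2}. \tag{2.1}$$

The minimax risk for this loss is one, so $\mathscr R$ is the ratio of the maximum risk to the minimax risk. The ordinary squared loss corresponds to $p_i\propto\sigma_i^2$, and the precision-weighted loss to $p_i=1/n$.

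### 2.1. An entropy formula for the GMLEB

**Theorem 1.** *Let $v_i=1/n$, $p_i=\sigma_i^2/(n\bar\sigma^2)$ and*

$$K=\frac1n\sum_{i=1}^n\frac{\sigma_i^2}{\bar\sigma^2}\log\frac{\sigma_i^2}{\bar\sigma^2}.$$

*Then, for all $n\ge1$ and all $\sigma_1,\dots,\sigma_n>0$,*

$$\sqrt{2K}-M_0\le\sqrt{\mathscr R}\le\sqrt{2K}+8. \tag{2.2}$$

Thus the GMLEB is within a constant factor of minimax along a sequence of problems exactly when $K$ stays bounded. For $\sigma_i=i/n$ we have $K\le\log3$, although the ratio of the extreme variances diverges. For $\sigma_i^2=1/i$ we have $\mathscr R\sim\log n$. The means used in the lower bound have $|\theta_i|/\bar\sigma$ bounded by a function of $\max_i\sigma_i/\bar\sigma$. The effect therefore persists as $n\to\infty$ with bounded means and a fixed distribution of variances.

The idea of the proof is as follows. The likelihood equations bound an exponential moment of the residuals $(\hat\theta_i-X_i)/\sigma_i$ under the weights $v_i$. The loss averages their squares under the weights $p_i$, and the change of weights costs an entropy. For the lower bound, we place each noisy mean midway between two clusters of precise ones. The fitted prior has little mass in the gap, and the estimate is pulled to one of the clusters.

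### 2.2. Weighted losses and weighted likelihoods

Divide the indices into groups $I_k=\{i:2^{k-1}<\sigma_i\le2^k\}$, and write $k(i)$ for the group of $i$. Sums over $k$ run over the nonempty groups. Define

$$\pi_k=\sum_{i\in I_k}v_i,\qquad P_k=\sum_{i\in I_k}p_i,\qquad H=\sum_kP_k\log(1/\pi_k).$$

**Theorem 2.** *Suppose that $p_i=v_i\,\omega(\sigma_i)$, where $\omega$ is positive and nondecreasing on $(0,\infty)$ and $\omega(s)/s^2$ is nonincreasing. Then*

$$\sqrt{2H}-M_0\sqrt{\log(3+H)}\le\sqrt{\mathscr R}\le\sqrt{2H}+7. \tag{2.3}$$

For the GMLEB under the precision-weighted loss, $H$ is the Shannon entropy of the histogram of $\log_2\sigma_i$.

Next take $v_i\propto\sigma_i^b$ and the loss $\sum_i\sigma_i^{-a}(\hat\theta_i-\theta_i)^2$, so that $p_i\propto\sigma_i^{2-a}$. Let $\Lambda_{a,b}(\kappa)$ be the supremum of $\mathscr R$ over all $n$ and all variances with $\max_i\sigma_i/\min_i\sigma_i\le\kappa$.

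**Theorem 3.** *Let $\gamma=a+b\ge0$. If $2<\gamma\le4$, then for all $\kappa\ge1$,*

$$\Lambda_{a,b}(\kappa)\le\Big(1+\sqrt{2/(\gamma-2)}\Big)^2. \tag{2.4}$$

*In the remaining cases, as $\kappa\to\infty$,*

$$\Lambda_{a,b}(\kappa)\sim\begin{cases}2(2-\gamma)\log\kappa,&0\le\gamma<2,\\ 2\log\log\kappa,&\gamma=2,\\ 2(\gamma-4)\log\kappa,&\gamma>4.\end{cases} \tag{2.5}$$

For $\gamma<2$ the excess risk falls on noisy observations, and for $\gamma>4$ it falls on precise ones.

### 2.3. Consequences for the choice of weights

By (2.4), the weights $v_i\propto\sigma_i^4$ give

$$\sup_{\theta\in\mathbb R^n}\frac1n\mathbb E_\theta\|\hat\theta-\theta\|^2\le4\bar\sigma^2$$

for all $n$ and all variances. This includes the usual GMLEB when the variances are equal. The next theorem shows that weighting preserves asymptotic optimality for i.i.d. means.

**Theorem 4.** *Let $\theta_1,\dots,\theta_n$ be i.i.d. from an arbitrary fixed distribution $G^*$, and let (1.1) hold conditionally. Let $\sigma_i=\sigma_{n,i}\in(0,\sigma_u]$ for a fixed $\sigma_u$, and let $v_i\propto\sigma_i^b$ for a fixed $b\ge0$. Then*

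$$\frac1n\sum_{i=1}^n\mathbb E(\hat\theta_i-\theta_i)^2-\frac1n\sum_{i=1}^n\mathbb E\big(t^*_{G^*}(X_i,\sigma_i)-\theta_i\big)^2\to0.$$

Unlike the oracle inequalities in [8, 15], Theorem 4 gives no rate. On the other hand, it needs neither a tail condition on the prior nor a lower bound on the variances.

## 3. A residual inequality for the generalized MLE

Let $Q$ be a distribution on $\mathbb R\times(0,\infty)$. We say that $G$ *fits* $Q$ if

$$D(u)=\int\frac{\varphi_\sigma(x-u)}{f_{G,\sigma}(x)}\,dQ(x,\sigma)\le1\quad\text{for all }u\in\mathbb R. \tag{3.1}$$

Differentiating (1.2) along $(1-t)\widehat G+t\delta_u$ at $t=0$ shows that $\widehat G$ fits $Q_n=\sum_iv_i\delta_{(X_i,\sigma_i)}$. This is the gradient condition of Lindsay [13].

Given $Q$ and $G$, draw $(X,S)\sim Q$, and then draw $U$ from the posterior $\varphi_S(X-u)\,dG(u)/f_{G,S}(X)$. Put $R=(X-U)/S$. We write $\mathsf P$ and $\mathsf E$ for this experiment. When $Q=Q_n$, the data are held fixed in it. Let

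$$\psi(y)=\frac{e^{y/2}}{(5+y)^2},\qquad N(s)=\mathsf E\min(1,s^2/S^2)\le1.$$

On $[0,\infty)$ the function $\psi$ is increasing and log-convex, and $e^{y/4}\le C\psi(y)$.

**Theorem 5.** *If $G$ fits $Q$, then $U\sim G$, and for all $h\in\mathbb R$, $s>0$ and $q>0$,*

$$\mathsf E\,\cosh(hR/S)\,e^{-h^2/(2S^2)}\le1, \tag{3.2}$$

$$\mathsf E\,\psi(R^2)\mathbf 1\{s/2<S\le s\}\le N(s), \tag{3.3}$$

$$\mathsf E\,|U-X|^q\mathbf 1\{S\le s\}\le C_qs^q. \tag{3.4}$$

The identity $U\sim G$ is the self-consistency of Laird [12]. The passage from (3.2) to (3.3) uses the method of mixtures [14].

*Proof of Theorem 5.* The law of $U$ is $D\,dG$. Since $\int D\,dG=1$ and $D\le1$, this law is $G$. Next,

$$\mathsf E\,e^{hR/S-h^2/(2S^2)}=\mathsf E\,\frac{\varphi_S(X-U-h)}{\varphi_S(X-U)}=\int D(u+h)\,dG(u)\le1.$$

Averaging over $\pm h$ gives (3.2).

The density $g(h)=(2/\pi)s^3(s^2+h^2)^{-2}$ is even and has second moment $s^2$. Define

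$$W(r,\sigma)=\int\cosh(hr/\sigma)e^{-h^2/(2\sigma^2)}g(h)\,dh.$$

Then $\mathsf EW(R,S)\le1$ and $W(r,\sigma)\ge\max\{0,1-s^2/(2\sigma^2)\}$. Hence $W-1+\min(1,s^2/\sigma^2)$ is nonnegative, and it equals $W$ when $\sigma\le s$. It follows that

$$\mathsf E\,W(R,S)\mathbf 1\{S\le s\}\le N(s).$$

Let $Z\sim N(0,1)$ and $\lambda=s/\sigma\in[1,2)$. Completing the square and applying Jensen's inequality to $y\mapsto(s^2+y)^{-2}$, we obtain

$$W(r,\sigma)=\sqrt{2\pi}\,\sigma e^{r^2/2}\,\mathbb Eg\big(\sigma(r+Z)\big)\ge\sqrt{\frac8\pi}\,\frac{\lambda^3e^{r^2/2}}{(\lambda^2+1+r^2)^2}\ge\psi(r^2).$$

This proves (3.3). For (3.4), use $|r|^q\le C_q\psi(r^2)$ and apply (3.3) at the scales $s,s/2,s/4,\dots$. □

## 4. Other elements of the risk bounds

### 4.1. An entropy bound for the residuals

Let $\Pi_i$ be the posterior of the $i$-th mean under $\widehat G$, and put

$$r_i^2=\sigma_i^{-2}\int(u-X_i)^2\,d\Pi_i(u),\qquad Z_i=(X_i-\theta_i)/\sigma_i.$$

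By Theorem 5 and Jensen's inequality,

$$\widehat G=\sum_iv_i\Pi_i,\qquad\sum_{i\in I_k}v_i\psi(r_i^2)\le N(2^k),\qquad|\hat\theta_i-X_i|\le\sigma_ir_i. \tag{4.1}$$

By the last inequality and Minkowski's inequality, if $\sum_ip_ir_i^2\le B^2$ for every data set, then $\sqrt{\mathscr R}\le B+1$. Write $\operatorname{Ent}(P)=\sum_kP_k\log(1/P_k)$.

**Theorem 6.** *For arbitrary weights $p$ and $v$, let*

$$\mathcal E=\sum_ip_i\log\frac{p_iN(2^{k(i)})}{v_i}+\operatorname{Ent}(P).$$

*Then $(\sum_ip_ir_i^2)^{1/2}\le\sqrt{2\mathcal E}+4$ for every data set, and $\sqrt{\mathscr R}\le\sqrt{2\mathcal E}+5$.*

*Proof of Theorem 6.* Since $N(2^k)\ge\pi_k$, the log-sum inequality gives $\mathcal E\ge0$. Let $t=(\sum_ip_ir_i^2)^{1/2}$. By the convexity of $\log\psi$, the concavity of the logarithm and (4.1),

$$\log\psi(t^2)-\mathcal E\le\sum_ip_i\log\frac{P_{k(i)}v_i\psi(r_i^2)}{p_iN(2^{k(i)})}\le\log\sum_kP_k=0.$$

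Thus $t^2-4\log(5+t^2)\le2\mathcal E$. If $t\ge4$, then $4\log(5+t^2)\le8t-16$, so that $(t-4)^2\le2\mathcal E$. □

### 4.2. Limits of the generalized MLE

The next lemma allows the variances to vanish in the limit. Consistency for mixture models that include noiseless observations was studied in [16].

**Lemma 1.** *Let $Q_n$ be distributions on $\mathbb R\times(0,1]$ that converge weakly to $Q$ on $\mathbb R\times[0,1]$, and let $G_n$ fit $Q_n$. Then $(G_n)$ is tight, and the following hold.*

*(i) If $Q\{\sigma=0\}=0$, every weak limit point of $(G_n)$ fits $Q$.*

*(ii) If $Q$ is the law of $(\xi+SZ,S)$, where $\xi\sim G^*$, $S$ and $Z\sim N(0,1)$ are independent, then $G_n\to G^*$ weakly.*

*Proof of Lemma 1.* Tightness follows from $U\sim G_n$ and (3.4). Suppose that $G_n\to G$ along a subsequence. Then $f_{G_n,\sigma}(x)\to f_{G,\sigma}(x)>0$ locally uniformly on $\mathbb R\times(0,1]$. The posterior expectation of any continuous function of at most linear growth converges in the same sense.

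Define $D$ by (3.1), with the integral restricted to $\sigma>0$. Insert a continuous cutoff with compact support in $\mathbb R\times(0,1]$ into (3.1) for $(Q_n,G_n)$, let $n\to\infty$, and let the cutoff increase to one. This gives $D\le1$ and proves (i).

For (ii), let $\eta=\mathbb P\{S=0\}$. Let $h$ be bounded and 1-Lipschitz, with posterior expectation $h_n(x,\sigma)$ under $G_n$. Let $0\le\chi\le1$ be continuous, equal to one on $[0,s/2]$ and to zero on $[s,1]$. By Theorem 5,

$$\Big|\int h\,dG_n-\int\big\{h(x)\chi(\sigma)+h_n(x,\sigma)(1-\chi(\sigma))\big\}dQ_n\Big|\le Cs.$$

Letting $n\to\infty$ and then $s\to0$ yields $dG=\eta\,dG^*+D\,dG$. By the Cauchy–Schwarz inequality,

$$\int D\,dG^*=\mathbb E\Big[\mathbf 1\{S>0\}\int\frac{f_{G^*,S}^2(x)}{f_{G,S}(x)}dx\Big]\ge1-\eta.$$

If $\eta=0$, equality holds because $D\le1$. Then $f_{G,\sigma}=f_{G^*,\sigma}$ for some $\sigma>0$, so $G=G^*$. If $\eta>0$, then $g=(1-D)/\eta$ is the density $dG^*/dG$, and $\int g^2dG=\int g\,dG^*\le1$. Hence $g=1$ almost everywhere, and again $G=G^*$. □

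## 5. Proofs

*Proof of Theorem 1.* After rescaling, we may assume that $\bar\sigma=1$.

**Step 1: the upper bound.** We have $|k(i)|\le1+|\log\sigma_i^2|$ and $x\log x\ge-1/e$. Therefore $\sum_kP_k|k|\le K+2$. Since $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<e$, the Gibbs and Jensen inequalities give

$$\operatorname{Ent}(P)\le1+2\sum_kP_k\log(1+|k|)\le1+2\log(3+K).$$

Thus $2\mathcal E\le2K+2+4\log(3+K)\le(\sqrt{2K}+3)^2$, and Theorem 6 applies.

**Step 2: the choice of means.** Put

$$t_m=m^{1/3},\qquad s_m=e^{t_m^2/4},\qquad J_m=\{i:s_m\le\sigma_i<s_{m+1}\}.$$

Then $|J_m|\le ns_m^{-2}$. We consider only those $m\ge m_0$ for which $J_m$ is nonempty, where $m_0$ is a sufficiently large universal constant. For these $m$ we have $n\ge s_m^2\ge4m^2$, so

$$w_m=n^{-1}\lfloor n/(4m^2)\rfloor\ge1/(8m^2).$$

At least $3n/4$ indices have $\sigma_j\le2$, and $2\sum_mw_m<3/4$. Among these indices choose disjoint sets $J_m^+$ and $J_m^-$, each of size $nw_m$. Set

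$$\theta_i=mL\quad(i\in J_m),\qquad\theta_j=mL\pm s_m(t_m-1)\quad(j\in J_m^\pm),$$

and let all other means be zero. Here $L$ is sufficiently large, depending only on $\max_i\sigma_i$.

**Step 3: the fitted prior.** Fix $m$ and $i\in J_m$, and drop the subscript from $t_m,s_m,w_m$. Write $y=(u-mL)/\sigma_i$ and $d=s(t-1)/\sigma_i$. Since $s_{m+1}/s_m\le e^{1/(6t)}$, we have $t-2\le d\le t-1$. Let

$$B_\pm=\{u:|y\mp d|\le1/t\},\qquad B_0=\{u:|y|\le3t\}\setminus(B_+\cup B_-),$$

and

$$\Delta=\frac1n\sum_{j\in J_m^+\cup J_m^-}\Pi_j\{|u-\theta_j|>s/t\}+\frac1n\sum_{j=1}^n\Pi_j\{|u-\theta_j|>L/2\}.$$

By (3.4) with $q=4$ and $\mathbb E(X_j-\theta_j)^4=3\sigma_j^4$, we have $\mathbb E\Delta\le C(t/s)^4$ for large $L$. Hence $\mathbb P\{\Delta>s^{-2}\}\le Ct^4/s^2\le1/t$.

Every mean with index outside $J_m\cup J_m^+\cup J_m^-$ is farther than $L/2$ from $\{|y|\le3t\}$. On the event $\Delta\le s^{-2}$, the identity $\widehat G=n^{-1}\sum_j\Pi_j$ therefore gives

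$$|\widehat G(B_\pm)-w|\le2e^{-t^2/2}\le w/2,\qquad\widehat G(B_0)\le2e^{-t^2/2}. \tag{5.1}$$

**Step 4: the posterior mean.** Suppose that (5.1) holds and $z=Z_i\in[0,t]$. The posterior $\Pi_i$ is proportional to $e^{-(y-z)^2/2}d\widehat G$. On $B_\pm$ we have $|(y-z)^2-(\pm d-z)^2|\le5$. Consequently

$$\Pi_i(B_-)\le\Pi_i(B_-)/\Pi_i(B_+)\le Ce^{-2dz},$$

and the normalizing constant is at least $ct^{-6}e^{-(t-1)^2/2}$. Treating $B_0$ and $\{|y|>3t\}$ separately, we find

$$\int_{(B_+\cup B_-)^c}(t+|y|)\,d\Pi_i\le\frac{8te^{-t^2/2}+4te^{-2t^2}}{ct^{-6}e^{-(t-1)^2/2}}\le1.$$

It follows that $\int(d-y)\,d\Pi_i\le2+Cte^{-2dz}$. The case $z\in[-t,0]$ is symmetric. Thus, with probability at least $1-2/t$,

$$|\hat\theta_i-\theta_i|/\sigma_i\ge t-4-Cte^{-2d|Z_i|}.$$

Since $\mathbb Ee^{-2d|Z_i|}\le1/d$ and $(2\log\sigma_i^2)^{1/2}<t_{m+1}\le t+1$, we obtain

$$\big\{\mathbb E(\hat\theta_i-\theta_i)^2/\sigma_i^2\big\}^{1/2}\ge(2\log_+\sigma_i^2)^{1/2}-M_0.$$

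After enlarging $M_0$, this also holds when $\sigma_i<s_{m_0}$. The triangle inequality in $\ell^2(p)$ gives the lower bound in (2.2). □

*Proof of Theorem 2.* For $i\in I_k$, the conditions on $\omega$ give $p_i/v_i\le4P_k/\pi_k$. Hence $\mathcal E\le H+\log4$, and by Theorem 6,

$$\sum_ip_ir_i^2\le(\sqrt{2H}+6)^2. \tag{5.2}$$

This proves the upper bound. For the lower bound, let

$$\tau_k=\sqrt{2\log(1/\pi_k)},\qquad T_k=3+H+\tau_k^2,\qquad z_k=12\sqrt{\log T_k},$$

and take $\theta_i=\sigma_i(\tau_k-4z_k)_+$ for $i\in I_k$. Put $Y_k=\int_{u>2^k}(2^k/u)\,d\widehat G(u)$. For $i\in I_k$, let $A_i$ be the event that

$$|Z_i|\le z_k,\qquad\widehat G\{|u|\le z_k2^k\}\ge T_k^{-2}/2,\qquad Y_k\le\pi_kT_k^2. \tag{5.3}$$

**Step 1: the exceptional events.** We show that

$$\sum_ip_i\tau_{k(i)}^2\,\mathbb P(A_i^c)\le C. \tag{5.4}$$

The first condition in (5.3) fails with probability at most $2T_k^{-72}$, so its contribution is bounded.

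For the second condition, let $F_k=\sum_{l\le k}\pi_l$. As $\omega$ is nondecreasing, $\sum_{l\le k}P_l\le F_k$. The groups with $F_k<T_k^{-2}$ have $\tau_k^2<F_k^{-1/2}$, so together they contribute at most

$$\sum_kP_k\Big(\sum_{l\le k}P_l\Big)^{-1/2}\le\int_0^1x^{-1/2}dx=2.$$

Now suppose that $F_k\ge T_k^{-2}$. For $j\in I_l$ we have $|u|/\sigma_j\le\tau_l+|Z_j|+|u-X_j|/\sigma_j$. Thus, by (3.3),

$$\mathbb E\sum_{j\in I_l}v_j\int e^{u^2/(36\sigma_j^2)}d\Pi_j\le\pi_le^{\tau_l^2/4}+\mathbb Ee^{Z_1^2/4}+C\le C.$$

Summing the resulting tail bounds gives

$$\mathbb E\sum_{l\le k}\sum_{j\in I_l}v_j\Pi_j\{|u|>z_k2^k\}\le C\sum_{m\ge0}e^{-4^mz_k^2/36}\le CT_k^{-4}.$$

If the second condition fails, the double sum exceeds $T_k^{-2}/2$ by (4.1). This has probability at most $CT_k^{-2}$, which is enough for (5.4).

For the third condition, use $\sum_{k:2^k<u}2^k/u\le2$ and $\omega(u)\le\omega(\sigma_i)(1+u^2/\sigma_i^2)$ to get

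$$\sum_k\omega(2^k)Y_k\le2\int_{u>0}\omega\,d\widehat G\le2\sum_ip_i\big(1+3\tau_{k(i)}^2+3Z_i^2+3r_i^2\big).$$

By (5.2), the right side has expectation at most $C(1+H)$. Since $P_k\le\pi_k\omega(2^k)$, Markov's inequality yields

$$\sum_kP_k\tau_k^2\,\mathbb P\{Y_k>\pi_kT_k^2\}\le\frac1{3+H}\sum_k\omega(2^k)\mathbb EY_k\le C.$$

This proves (5.4).

**Step 2: the loss on $A_i$.** Suppose that $i\in I_k$, that $\tau_k>5z_k$ and that $A_i$ occurs. Write $x=X_i/\sigma_i$ and $y=u/\sigma_i$. Then $|x|\le\tau_k-3z_k$, and

$$\int e^{-(y-x)^2/2}d\widehat G\ge\tfrac12T_k^{-2}e^{-(\tau_k-z_k)^2/2}\ge\tfrac12\pi_kT_k^{70}.$$

For $u>0$ we have $ye^{-(y-x)^2/2}\le2(1+x^2)/y\le2T_k2^k/u$. Splitting the posterior mean at $u=2^k$ gives

$$\hat\theta_i/\sigma_i\le2+4T_kY_k/(\pi_kT_k^{70})\le3.$$

Hence $(\theta_i-\hat\theta_i)/\sigma_i\ge\tau_k-5z_k$. Together with (5.4), this shows that

$$\mathscr R\ge\sum_kP_k(\tau_k-5z_k)_+^2-C.$$

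Finally, $\sum_kP_k\tau_k^2=2H$, and $\sum_kP_kz_k^2\le144\log(3+3H)$ by Jensen's inequality. The triangle inequality in $\ell^2(P)$ completes the proof. □

*Proof of Theorem 3.* Put $\alpha=\gamma-2$, so that $p_i\propto v_i\sigma_i^{-\alpha}$. At most $2+\log_2\kappa$ groups are nonempty, and therefore

$$\operatorname{Ent}(P)\le\log(2+\log_2\kappa). \tag{5.5}$$

By choosing multiplicities, we can make $\sum_iv_i\delta_{(\theta_i,\sigma_i)}$ approach any prescribed distribution with finite support.

**Case 1: $0\le\gamma\le2$.** Theorem 2 applies with $\omega(s)\propto s^{2-\gamma}$. Since $P_k/\pi_k\le\kappa^{2-\gamma}$, we have $H\le(2-\gamma)\log\kappa+\operatorname{Ent}(P)$. With (5.5), this gives the upper bounds.

For $\gamma=2$, equal $v$-masses at $\sigma=1,1/2,\dots,2^{-\lfloor\log_2\kappa\rfloor}$ give $H\sim\log\log\kappa$. For $\gamma<2$, put $v$-mass $\kappa^{\gamma-2}\log\kappa$ at $\sigma=1$ and the rest at $\sigma=1/\kappa$. Then $P_0\to1$, so $H\ge(2-\gamma-o(1))\log\kappa$. The lower bounds follow from (2.3).

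**Case 2: $2<\gamma\le4$.** By (3.2) and $\cosh x\ge1+x^2/2$,

$$\sum_iv_i\frac{h^2r_i^2}{2\sigma_i^2}e^{-h^2/(2\sigma_i^2)}\le\sum_iv_i\big(1-e^{-h^2/(2\sigma_i^2)}\big).$$

If $\alpha<2$, integrate against $h^{-1-\alpha}dh$ on $(0,\infty)$ and use

$$\int_0^\infty(1-e^{-x^2/2})x^{-1-\alpha}dx=\frac1\alpha\int_0^\infty x^{1-\alpha}e^{-x^2/2}dx.$$

If $\alpha=2$, divide by $h^2$ and let $h\to0$. In both cases $\sum_ip_ir_i^2\le2/\alpha$, which proves (2.4). The endpoint $\alpha=2$ is the familiar condition $D''\le0$ on the support of $\widehat G$, averaged over $\widehat G$. The same fourth power links Bayes-type and minimax shrinkage in the classical theory [1].

**Case 3: $\gamma>4$, upper bound.** Since $N(2^{k(i)})\le4\sigma_i^2\sum_jv_j\sigma_j^{-2}$,

$$\frac{p_iN(2^{k(i)})}{v_i}\le4\sum_jp_j(\sigma_j/\sigma_i)^{\alpha-2}\le4\kappa^{\gamma-4}.$$

Theorem 6 and (5.5) give the claim.

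**Case 4: $\gamma>4$, lower bound.** For large $\kappa$, let

$$\varepsilon=\kappa^{-\alpha}(\log\kappa)^{\alpha+1},\qquad\tau^2=2\log\frac1{\varepsilon\kappa^2}\sim2(\gamma-4)\log\kappa.$$

Let $A\ge1$ be a universal constant, chosen below. With symmetric signs, define

$$(\xi,S)=\begin{cases}(0,\,1)&\text{with probability }1/2,\\ (\pm2A,\,1/\log\kappa)&\text{with probability }1/2-\varepsilon,\\ (\pm(\tau-\sqrt\tau)/\kappa,\,1/\kappa)&\text{with probability }\varepsilon.\end{cases}$$

Let $Q$ be the law of $(\xi+SZ,S)$, where $Z\sim N(0,1)$ is independent of $(\xi,S)$.

Keep $\kappa$ fixed. Take deterministic pairs $(\theta_i,\sigma_i)$ of these five types, with all multiplicities tending to infinity and the $v$-masses converging to the stated probabilities. Using one i.i.d. sequence of observations for each type, we have $Q_n\to Q$ almost surely.

If $G$ and $G'$ both fit $Q$, then

$$\int\Big(\frac{f_{G,\sigma}(x)}{f_{G',\sigma}(x)}+\frac{f_{G',\sigma}(x)}{f_{G,\sigma}(x)}\Big)dQ\le2.$$

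This forces $f_{G,1}=f_{G',1}$, and so $G=G'$. By Lemma 1(i), $\widehat G$ converges almost surely to the unique $G$ that fits $Q$. By uniqueness, $G$ is symmetric.

We now show that the mass of $G$ in $[-A,A]$ is concentrated near zero. For each of the three values $s$ of $S$, (3.3) gives

$$\mathsf P\{S=s,\,|U-\xi|\ge xs\}\le\mathbb P\{|Z|\ge x/2\}+1/\psi(x^2/4)\le Ce^{-x^2/16}.$$

Choose $A$ so that this is at most $1/4$ at $x=A$. At $x=A\log\kappa$ it is at most $\varepsilon$ for large $\kappa$. Since $U\sim G$,

$$G[-A,A]\ge\tfrac14,\qquad G\{A<|u|<3A\}\ge\tfrac14,\qquad\mathsf P\{S\ne1,|U|\le A\}\le2\varepsilon. \tag{5.6}$$

The part of $D$ that comes from $S=1$ is $D_1(u)=\frac12\mathbb E\rho(u+Z)$, where

$$\frac1{\rho(x)}=\frac{f_{G,1}(x)}{\varphi_1(x)}=\int\cosh(ux)e^{-u^2/2}dG(u)\le e^{x^2/2}.$$

By (5.6), the even function $\rho$ decreases to zero on $[0,\infty)$, and $-\rho'\ge c$ on $[1,2]$. Therefore, for $|u|\le A$,

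$$D_1(0)-D_1(u)=\frac12\int_0^\infty\{-\rho'(x)\}\big[\mathbb P\{|Z|\le x\}-\mathbb P\{|Z+u|\le x\}\big]dx\ge cu^2.$$

Here we used that the bracket vanishes at $u=0$ and has $u$-derivative $2\varphi_1(x)e^{-u^2/2}\sinh(xu)$. As $D_1(0)\le1$,

$$c\int_{[-A,A]}u^2dG\le\int_{[-A,A]}(1-D_1)\,dG=\mathsf P\{S\ne1,|U|\le A\}\le2\varepsilon.$$

Thus $G\{1/\kappa<|u|\le A\}\le Ce^{-\tau^2/2}$, and $G\{|u|\le1/\kappa\}\ge1/5$ for large $\kappa$. For $|x|\le\tau-2$ and large $\kappa$, it follows that

$$\kappa\,|t_G^*(x/\kappa,1/\kappa)|\le1+5e^{(\tau-1)^2/2}\Big\{C\tau e^{-\tau^2/2}+\sup_{|y|>\kappa}|y|e^{-(y-x)^2/2}\Big\}\le2.$$

The limiting $p$-mass of the indices with $\sigma_i=1/\kappa$ is at least $\varepsilon\kappa^\alpha/\{\varepsilon\kappa^\alpha+(\log\kappa)^\alpha\}=\log\kappa/(1+\log\kappa)$. Since $t^*_{\widehat G}\to t_G^*$ locally uniformly, letting $n\to\infty$ yields

$$\Lambda_{a,b}(\kappa)\ge\frac{\log\kappa}{1+\log\kappa}(\tau-\sqrt\tau-3)^2\,\mathbb P\{|Z|\le\sqrt\tau-2\}=(1+o(1))\tau^2.$$

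This completes the proof. □

*Proof of Theorem 4.* We may take $\sigma_u=1$. Put $\Delta_i=\hat\theta_i-t^*_{G^*}(X_i,\sigma_i)$. The difference $t^*_{G^*}(X_i,\sigma_i)-X_i$ is the conditional expectation of $\theta_i-X_i$ given the data. Hence its fourth moment is at most $3\sigma_i^4$, and the regret equals $n^{-1}\sum_i\mathbb E\Delta_i^2$.

Since $v_i\ge\sigma_i^b/n$, (4.1) gives $n^{-1}\sum_{i\in I_{-l}}\psi(r_i^2)\le2^{b(l+1)}$ for $l\ge0$. For all $y,y_0\ge0$ we have $y^2\le y_0^2+Ce^{-y_0/4}\psi(y)$. Taking $y_0=4b(l+1)$ shows that $n^{-1}\sum_{i\in I_{-l}}r_i^4\le C_b(l+1)^2$. Therefore, for $m\ge0$,

$$\frac1n\sum_{\sigma_i\le2^{-m}}\mathbb E\Delta_i^4\le C_b\sum_{l\ge m}16^{-l}(l+1)^2.$$

The right side is finite and tends to zero as $m\to\infty$. By the Cauchy–Schwarz inequality, it remains to show that for fixed $s,\delta>0$,

$$\frac1n\sum_{\sigma_i>s}\mathbb P\{|\Delta_i|>\delta\}\to0. \tag{5.7}$$

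Suppose that the left side is bounded away from zero along a subsequence. Then so is the fraction of indices with $\sigma_i>s$, and hence $\max_iv_i\to0$. Along a further subsequence, $\sum_iv_i\delta_{\sigma_i}$ converges weakly on $[0,1]$. Let $Q$ be as in Lemma 1(ii), with this limit as the law of $S$.

For bounded continuous $h$, the mean of $\int h\,dQ_n$ tends to $\int h\,dQ$, and its variance is at most $\|h\|_\infty^2\max_iv_i$. Placing the experiments on one probability space and passing to one more subsequence, we obtain $Q_n\to Q$ almost surely. Lemma 1(ii) gives $\widehat G\to G^*$, so $t^*_{\widehat G}\to t^*_{G^*}$ uniformly on $[-M,M]\times[s,1]$ for every $M$. As the $X_i$ are uniformly tight, (5.7) holds along this subsequence, which is a contradiction. □

## References

[1] Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* **4** 223–226.

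[2] Chen, J. (2024). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

[3] Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[4] Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99** 277–303. (The placement of rare means near $\sqrt{2\log(1/\varepsilon)}$ standard deviations, used in Theorems 2 and 3, is adapted from the least favorable sparse priors of this paper.)

[5] Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators. Part II: The empirical Bayes case. *J. Amer. Statist. Assoc.* **67** 130–139.

[6] Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

[7] Ignatiadis, N. and Kankanala, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

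[8] Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means. *Electron. J. Stat.* **14** 2272–2297.

[9] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

[10] Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

[11] Koenker, R. and Gu, J. (2026). Robustifying empirical Bayes. arXiv:2603.00704.

[12] Laird, N. (1978). Nonparametric maximum likelihood estimation of a mixing distribution. *J. Amer. Statist. Assoc.* **73** 805–811.

[13] Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

[14] Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41** 1397–1409.

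[15] Soloff, J. A., Guntuboyina, A. and Sen, B. (2021). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466.

[16] van der Vaart, A. W. and Wellner, J. A. (1992). Existence and consistency of maximum likelihood in upgraded mixture models. *J. Multivariate Anal.* **43** 133–146.

[17] Weinstein, A., Ma, Z., Brown, L. D. and Zhang, C.-H. (2018). Group-linear empirical Bayes estimates for a heteroscedastic normal mean. *J. Amer. Statist. Assoc.* **113** 698–710.
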